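\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\stmt}[2]{\par\vspace{0.8em}{\itshape\textbf{#1}: #2}\par\vspace{0.8em}}

\begin{document}
\title{The Optimal Data-Independent Relationship Between an ELM Network and Its Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal output weight of an extreme learning machine (ELM) is known to be a linear transformation of the optimal output weights of two subnetworks. That transformation is computed from all the data, and the subnetworks grow with the network. In this paper we study what is possible when the transformation is fixed in advance and each subnetwork has at most $k$ neurons. We prove a theorem which shows that explicit scalar coefficients recover the whole output weight with an error that decays geometrically in $k$, whatever the numbers of neurons and samples. The rate is an explicit function of a bound $\kappa$ on the condition number, and we prove that no fixed linear transformation has a better rate. For large $\kappa$ and small error $\varepsilon$, the necessary and sufficient subnetwork size is asymptotic to $\frac18e^{\pi^2\sqrt\kappa/4}\log(1/\varepsilon)$. We also find the exact minimax error when the subnetworks may change their regularization, and we describe a parallel and an incremental training algorithm.
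\end{abstract}

\section{Introduction}
Large learning problems are often solved by training many small models independently and combining the results once. It is therefore important to know how much of a large model can be recovered from its small parts.

The Extreme Learning Machine (ELM) \cite{huang} is a natural setting for this question. Its hidden layer is random and fixed, so training is a ridge regression, and a subnetwork is a subset of the features. Tu et al.\ \cite{tu} proved that if a network is split into two subnetworks with optimal output weights $W_1$ and $W_2$, then its own optimal output weight is
\begin{equation}\label{tu}
W=Z\begin{bmatrix}W_1\\W_2\end{bmatrix}=\begin{bmatrix}W_1\\W_2\end{bmatrix}-\Delta W .
\end{equation}
Here $Z$ is built from the cross Gram matrix and an inverse Schur complement, and $\Delta W$ need not be small. The interaction between the two parts still has to be solved centrally.

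Several later works address related questions. Zhu and Wei \cite{zhu} give cheaper exact updates, which also use the cross Gram matrix. Derezi\'nski and Mahoney \cite{dm} and Mutn\'y et al.\ \cite{mdk} write an inverse exactly as an average of subsampled inverses, with data-dependent determinantal weights. Niu et al.\ \cite{niu} reduce the bias of subsampled inverses by using leverage scores. Liu and Sch\"afer \cite{ls} combine ridge solutions with fixed scalar weights. They sketch the samples, and the bias decays as a power of the sketch size once that size exceeds the number of features. Subedi et al.\ \cite{ssz} show that below a threshold size, stable shifted inverses of Gaussian sketches keep a bias even after positive mixing, and they reduce this bias with a different filter. We know of no work that determines the best accuracy of a fixed combination of subnetworks of bounded size.

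In this paper we determine it, up to a polynomial factor in the logarithm of the error. Our main theorem improves (\ref{tu}) in three respects. The transformation consists of scalars that do not depend on the data. The subnetwork size does not depend on the network size. The remainder is geometrically small, at a rate that is optimal even among matrix-valued transformations. A second theorem shows that some remainder is unavoidable.

The construction uses known ideas. Averaging over random subsets is a form of the symmetrization of Minsky and Papert \cite{mp}. Duerinckx and Gloria \cite{dg} proved analyticity in the sampling probability for an analogous average in homogenization, with an unspecified radius. Resummation by a conformal map goes back to Ciulli and Fischer \cite{cf}, and Costin and Dunne \cite{cd} prove it optimal over classes of analytic functions defined by a domain and a growth bound. That optimality does not apply to networks, which produce only very special analytic functions. Our main task is to identify the exact domain and to prove that networks are as hard as general analytic functions on it.

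Section II reviews the ELM and fixes notation. Section III states and proves the theorems, and Section IV gives two applications. Section V evaluates the rates, and Section VI concludes.

\section{A Brief Review of ELM Networks and Subnetworks}
Consider $n$ samples with target matrix $Y\in\mathbb R^{n\times c}$ and a network of size $m$, that is, with $m$ hidden neurons. Let $H\in\mathbb R^{n\times m}$ be the hidden layer matrix. For a parameter $\alpha>0$ the output weight minimizes $\|HW-Y\|_F^2+\|W\|_F^2/\alpha$, so
$$W=M^{-1}B,\qquad M=I/\alpha+H^TH,\qquad B=H^TY .$$
We use the norm $\|X\|_M^2=\tr(X^*MX)$. The \emph{relative error} of a weight $\widehat W$ is $\|\widehat W-W\|_M/\|W\|_M$. Its square is the excess training objective of $\widehat W$ divided by that of the zero weight.

A set $S\subseteq\{1,\dots,m\}$ defines a subnetwork. Let $D_S$ be the coordinate projection onto $S$. Let $R_S$ be the inverse of the principal submatrix $M_{SS}$, padded with zeros to size $m\times m$. The optimal output weight of the subnetwork, padded with zero rows, is
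$$W_S=R_SB,\qquad W_\emptyset=0 .$$
It is the $M$-orthogonal projection of $W$ onto the weights supported on $S$, so $\|W_S\|_M\le\|W\|_M$.

We call a network \emph{$\kappa$-admissible} if $1+\alpha\|H\|_2^2\le\kappa$. For example, if the activation is bounded by $1$ and the penalty is scaled as $1/\alpha=\mu nm$, then $\kappa=1+1/\mu$ works for all $m$ and $n$. As in (\ref{tu}), $H$ and $Y$ are otherwise arbitrary real matrices.\footnote{Every resulting pair $(M,B)$ comes from an actual ELM if the range of the activation contains a neighborhood of $0$ and the input weights are linearly independent. Stack $N$ copies of $H/\sqrt N$ and $Y/\sqrt N$ for large $N$, and choose each sample to produce the required row.} Replacing $H$ by $\sqrt\alpha H$, we take $\alpha=1$ in all proofs. Then $I\preceq M\preceq\kappa I$.

\section{Data-Independent Relationship Between a Network and Its Subnetworks}
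For $\kappa>1$ define
\begin{equation}\label{tau}
\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\tau=\prod_{l=1}^\infty\tanh^4\frac{(2l-1)\pi^2}{4\eta},
\end{equation}
and put $\lambda=\log(1/\tau)$. Note that $\cosh\eta=(\kappa+1)/(\kappa-1)$. We fix any $\kappa_0>1$. The letter $C$ denotes positive constants that depend only on $\kappa_0$, and the same holds for the constants in $\asymp$ and $O(\cdot)$. For $\kappa\ge\kappa_0$ we have $\eta,\lambda\le C$.

\stmt{Theorem 1}{Let $\kappa\ge\kappa_0$ and $k\ge1$.

(i) For every $m$ there are real numbers $\omega_1,\dots,\omega_k$, depending only on $m$, $k$ and $\kappa$, such that every $\kappa$-admissible network of size $m$ satisfies
\begin{equation}\label{main}
W=\sum_{1\le|S|\le k}\omega_{|S|}W_S-\Delta W
\end{equation}
with
\begin{equation}\label{upper}
\|\Delta W\|_M\le C(1+k\lambda)\,\tau^k\,\|W\|_M .
\end{equation}

(ii) There is $m_0(k,\kappa)$ such that for every $m\ge m_0$ and every choice of fixed matrices $Z_S\in\mathbb R^{m\times m}$, some $\kappa$-admissible network of size $m$ satisfies
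\begin{equation}\label{lower}
\Big\|W-\sum_{1\le|S|\le k}Z_SW_S\Big\|_M>\frac{\tau^k\,\|W\|_M}{C(1+k\lambda)^3}.
\end{equation}}

We first construct the coefficients and then prove that their rate cannot be improved.

\subsection{Construction of the Coefficients}
Keep each neuron independently with probability $p$. The mean output weight of the resulting subnetwork is the polynomial
$$F(p)=\sum_Sp^{|S|}(1-p)^{m-|S|}W_S .$$
We have $F(1)=W$, while the Taylor coefficients of $F$ at $0$ up to order $k$ involve only subnetworks of size at most $k$. So we need to extrapolate $F$ from $0$ to $1$.

Write a complex number as $p=\sin^2(\theta/2)$, where $\theta$ is determined up to sign and multiples of $2\pi$. Put $h(p)=|\operatorname{Im}\theta|$, so that $\cosh h(p)=|p|+|1-p|$. The set $\Omega_t=\{p:h(p)<t\}$ is an open ellipse with foci $0$ and $1$. We write $\Omega=\Omega_\eta$.

\stmt{Lemma 1}{If $I\preceq M\preceq\kappa I$ and $B$ is arbitrary, then
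$$\|F(p)\|_M\le\frac{C\eta}{\eta-h(p)}\|W\|_M\qquad(p\in\Omega).$$}

\emph{Proof.} Assume $\|W\|_M=1$. With $T_l$ the Chebyshev polynomial, define polynomials $r_l$ and $q_l$ by
\begin{equation}\label{cheb}
r_l(y)=1-yq_l(y)=\frac{1}{\cosh l\eta}T_l\Big(\frac{\kappa+1-2y}{\kappa-1}\Big).
\end{equation}
Put $X_l(S)=q_l(D_SM)D_SB$. On the rows in $S$, the difference $W_S-X_l(S)$ is $r_l(M_{SS})$ applied to $W_S$, and elsewhere it is zero. The spectrum of $M_{SS}$ lies in $[1,\kappa]$, so
\begin{equation}\label{cheberr}
\|W_S-X_l(S)\|_M\le1/\cosh l\eta\le2e^{-l\eta}.
\end{equation}
Moreover $X_l(S)$ is a polynomial of degree at most $l$ in the diagonal entries of $D_S$. Its mean $F_l(p)$ therefore has degree at most $l$ in $p$. It is within $2e^{-l\eta}$ of $F$ on $[0,1]$, and $F_0=0$.

Bernstein's inequality states that a polynomial of degree at most $l$ which is bounded by $1$ on $[0,1]$ is bounded by $e^{lh(p)}$ at any complex $p$. It extends to our norm by testing with linear functionals. For $N=\lceil1/\eta\rceil$ and $h=h(p)$ it gives
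$$\|F_{jN}(p)-F_{(j-1)N}(p)\|_M\le4e^{N\eta}e^{-jN(\eta-h)} .$$
The sum of these differences over $j\ge1$ converges locally uniformly in $\Omega$. It equals $F$ on $[0,1]$, hence on $\Omega$. Its norm is at most $4e^{N\eta}/(N(\eta-h))\le4e^{1+\eta}\eta/(\eta-h)$. \hfill$\square$

Next we need the classical conformal map of an ellipse onto the unit disc. We use it in the form
$$\varphi(p)=\prod_{l\in\mathbb Z}\tanh^2\frac{\pi(\theta-2\pi l)}{4\eta}.$$

\stmt{Lemma 2}{The function $\varphi$ maps $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi(1)=\tau$. Its inverse $\psi$ has real Taylor coefficients and extends to a univalent function on $|z|<1/\tau$. Moreover
\begin{equation}\label{phi}
1-|\varphi(p)|\le C(\eta-h(p))/\eta\qquad(p\in\Omega).
\end{equation}}

\emph{Proof.} The product converges locally uniformly for $|\operatorname{Im}\theta|<2\eta$ and is even and $2\pi$-periodic. So it is holomorphic in $p\in\Omega_{2\eta}$. It has modulus $1$ on $\partial\Omega$, and its only zero is a simple zero at $p=0$. By the argument principle it maps $\overline\Omega$ bijectively onto the closed disc. It is real on $[0,1]$, and $\theta=\pi$ gives $\varphi(1)=\tau$. Hence $\varphi([0,1])=[0,\tau]$.

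The shift $\theta\mapsto\theta+2i\eta$, applied where $-\eta\le\operatorname{Im}\theta<0$, maps $\overline\Omega\setminus[0,1]$ bijectively onto $\Omega_{2\eta}\setminus\Omega$ and replaces $\varphi$ by $1/\varphi$. Thus $\varphi$ maps $\Omega_{2\eta}$ bijectively onto $\mathbb C\setminus[1/\tau,\infty)$. This gives the extension of $\psi$.

Finally, put $b=\pi h(p)/(2\eta)$ and $a_l=\pi(\operatorname{Re}\theta-2\pi l)/(2\eta)$. Then
$$|\varphi(p)|=\prod_l\frac{\cosh a_l-\cos b}{\cosh a_l+\cos b}\ge1-\sum_l\frac{2\cos b}{\cosh a_l}.$$
The $a_l$ have spacing $\pi^2/\eta$, so $\sum_l1/\cosh a_l\le1+\eta/\pi$. Also $\cos b\le\pi(\eta-h(p))/(2\eta)$, and (\ref{phi}) follows. \hfill$\square$

Both parts of the theorem use the number
$$\delta=\frac{\lambda}{2(1+k\lambda)}.$$
It satisfies $\delta\le\lambda/2$ and $e^{(k+1)\delta}\le C$. For bounded real $u$ and $|\vartheta|\le\pi$ we have $|e^{u+i\vartheta}-1|\asymp|u|+|\vartheta|$. Therefore, for $z=e^{\pm\delta+i\vartheta}$,
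\begin{equation}\label{comp}
|z-\tau|\asymp|1-\tau z|\asymp\lambda+|\vartheta|,\qquad1-\tau^2\asymp\lambda .
\end{equation}

\emph{Proof of Theorem 1(i).} Assume $\|W\|_M=1$ and put
$$v(z)=\frac{1-\tau^2}{1-\tau z},\qquad G(z)=v(z)^3F(\psi(z)).$$
Then $G(\tau)=W$. Let $\widehat W$ be the value at $\tau$ of the Taylor polynomial of $G$ at $0$ of degree $k$. Writing $[z^l]$ for the coefficient of $z^l$, we have $\widehat W=\sum_S\omega_{|S|}W_S$ with
\begin{equation}\label{coef}
\omega_j=\sum_{l=0}^k\tau^l\,[z^l]\Big(v(z)^3\psi(z)^j(1-\psi(z))^{m-j}\Big).
\end{equation}
These numbers are real. They vanish for $j>k$ because $\psi(0)=0$.

Let $p=\psi(z)$. Both $\varphi(1-p)$ and $(z-\tau)/(1-\tau z)$ are automorphisms of the disc in $z$ that vanish at $\tau$, so they have the same modulus. Since $h(1-p)=h(p)$, Lemma 1 and (\ref{phi}) give
$$\|F(p)\|_M\le\frac{C}{1-|\varphi(1-p)|^2}=\frac{C|1-\tau z|^2}{(1-\tau^2)(1-|z|^2)}.$$
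Cauchy's formula for the Taylor remainder is
$$W-\widehat W=\frac1{2\pi i}\oint_{|z|=e^{-\delta}}\Big(\frac\tau z\Big)^{k+1}\frac{G(z)}{z-\tau}\,dz .$$
Using (\ref{comp}) and $1-|z|^2\asymp\delta$, we obtain
$$\|W-\widehat W\|_M\le C\tau^k\frac{\lambda^2}{\delta}\int_{-\pi}^{\pi}\frac{d\vartheta}{(\lambda+|\vartheta|)^2}\le C\tau^k\frac\lambda\delta .$$
This is (\ref{upper}). \hfill$\square$

\subsection{Optimality of the Rate}
Fix $k$, $\kappa$ and $\varepsilon>0$. Throughout this subsection we suppose that, for infinitely many $m$, some fixed matrices $Z_S$ have relative error at most $\varepsilon$ on every $\kappa$-admissible network of size $m$. We will show that
\begin{equation}\label{goal}
\varepsilon\ge C^{-1}(1+k\lambda)^{-3}\tau^k .
\end{equation}
Part (ii) then follows by taking $\varepsilon$ to be half of the right side. We may take $c=1$, by setting the other columns of $Y$ to zero.

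The hard networks come from random projections, for which we use the following result of Wachter \cite{wachter}.

\stmt{Lemma 3}{Let $P$ be a uniformly random orthogonal projection of rank $\lfloor\gamma m\rfloor$ in $\mathbb R^m$. Let $y_1,\dots,y_j$ be the eigenvalues of a fixed $j\times j$ principal submatrix. If $m\to\infty$ and $j/m\to p$ with $0<p<\min(\gamma,1-\gamma)$, then the measure with mass $1/m$ at each $y_i$ converges weakly in probability to
$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi y(1-y)}\,dy\quad\text{on }[y_-,y_+],$$
where $y_\pm=\big(\sqrt{p(1-\gamma)}\pm\sqrt{\gamma(1-p)}\big)^2$.}

The key observation is that these networks produce the distance from $p$ to an arbitrary point outside the ellipse. Below, $L$ acts on functions of the real variable $p$.

\stmt{Lemma 4}{There are real numbers $\beta_0,\dots,\beta_k$ such that the functional $L(f)=f(1)-\sum_{j=0}^k\beta_j[p^j]f$ satisfies
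\begin{equation}\label{dist}
\big|L(|p-\zeta|+p)\big|\le2\varepsilon|1-\zeta|\qquad(\zeta\in\mathbb C\setminus\overline\Omega).
\end{equation}}

\emph{Proof.} If $I\prec M\preceq\kappa I$, every vector $w$ is the output weight of an admissible network with this $M$. Indeed, take $H=(M-I)^{1/2}$ and $Y=H^{-1}Mw$. Hence
\begin{equation}\label{op}
\Big\|w-\sum_SZ_SR_SMw\Big\|_M\le\varepsilon\|w\|_M .
\end{equation}
By continuity this holds whenever $I\preceq M\preceq\kappa I$.

It suffices to prove (\ref{dist}) for nonreal $\zeta$. Define $\gamma$ and $s$ by
\begin{equation}\label{param}
|\zeta|=\gamma+1/s,\qquad|1-\zeta|=1-\gamma+1/s .
\end{equation}
The triangle inequality gives $0<\gamma<1$, and $\zeta\notin\overline\Omega$ gives $0<s<\kappa-1$. Take $P$ as in Lemma 3, $Q=I-P$ and $M=I+sP$.

\emph{Step 1: reduction to scalars.} For $w\in\ker P$ we have $Mw=w$. Take the $M$-inner product of the vector in (\ref{op}) with $w$, and sum over an orthonormal basis of $\ker P$. This gives
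\begin{equation}\label{trace}
\Big|\tr Q-\sum_S\tr(Z_SR_SQ)\Big|\le\varepsilon\tr Q .
\end{equation}
The law of $P$ is invariant under conjugation by signed permutations. So for $|S|=j\ge1$ we have $\E[R_SQ]=(t_j/j)D_S$, where $t_j=\E\tr(R_SQ)$ depends on $S$ only through $j$. Note that $t_m=\tr Q$. Put
$$f_m(p)=\frac1m\sum_{j=1}^m\binom mjp^j(1-p)^{m-j}t_j .$$
For $m\ge k$, the numbers $t_1,\dots,t_k$ and the coefficients $[p^1]f_m,\dots,[p^k]f_m$ are related by an invertible triangular matrix that does not depend on $\zeta$. Taking expectations in (\ref{trace}) therefore gives
\begin{equation}\label{finite}
\Big|f_m(1)-\sum_{j=1}^k\beta^{(m)}_j[p^j]f_m\Big|\le\varepsilon f_m(1),
\end{equation}
where $\beta^{(m)}\in\mathbb R^k$ does not depend on $\zeta$.

\emph{Step 2: the limit of $f_m$.} We have
$$\tr(R_SQ)=\sum_i\frac{1-y_i}{1+sy_i},$$
where the $y_i\in[0,1]$ are the eigenvalues of $P_{SS}$. Let $0<p<\min(\gamma,1-\gamma)$. By Lemma 3, bounded convergence and the law of large numbers for $|S|$, the number $f_m(p)$ tends to
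$$\frac1{2\pi}\int_{y_-}^{y_+}\sqrt{(y_+-y)(y-y_-)}\Big(\frac1y-\frac1{y+1/s}\Big)dy .$$
For $a\ge0$ we have the elementary integral
\begin{multline*}
\frac1\pi\int_{y_-}^{y_+}\frac{\sqrt{(y_+-y)(y-y_-)}}{y+a}\,dy\\
=\frac{y_++y_-}2+a-\sqrt{(y_++a)(y_-+a)},
\end{multline*}
and
$$(y_++a)(y_-+a)=(p-\gamma)^2+2a(p+\gamma-2p\gamma)+a^2 .$$
For $a=1/s$ this monic quadratic in $p$ equals $|p-\zeta|^2$, because by (\ref{param}) the two agree at $p=0$ and $p=1$. So the limit is
$$f_\zeta(p)=\tfrac12\big(|p-\zeta|+p-|\zeta|\big).$$

Now $f_m(p)$ is $1/m$ times the expected sum of $w^TF(p)$ over the above basis, where $F$ is formed with $B=w$. By Lemma 1 the $f_m$ are locally uniformly bounded in $\Omega$. Vitali's theorem shows that they converge locally uniformly there, so $[p^j]f_m\to[p^j]f_\zeta$ for each $j$. Also $f_m(1)\to1-\gamma=f_\zeta(1)$.

\emph{Step 3: the limit of the coefficients.} Suppose that the vectors $\beta^{(m)}$ are unbounded. Divide (\ref{finite}) by $|\beta^{(m)}|$ and pass to a subsequence. We obtain $\beta\ne0$ with $\sum_{j=1}^k\beta_j[p^j]f_\zeta=0$ for all nonreal $\zeta\notin\overline\Omega$. By the binomial series, $[p^j]f_\zeta$ is $|\zeta|^{1-j}$ times a polynomial of degree exactly $j$ in $\cos(\arg\zeta)$. These functions are linearly independent, which is a contradiction.

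Hence a subsequence of $\beta^{(m)}$ converges. Use its limit and $\beta_0=1$ to define $L$. Then $L$ annihilates constants, and (\ref{finite}) gives $|L(f_\zeta)|\le\varepsilon(1-\gamma)\le\varepsilon|1-\zeta|$. \hfill$\square$

We pass from distance functions to Cauchy kernels by adding a third dimension, in which distance is biharmonic.

\stmt{Lemma 5}{For all $\zeta\in\mathbb C\setminus\overline\Omega$,
$$\Big|L\Big(\frac1{\zeta-p}\Big)\Big|\le\frac{C\varepsilon|1-\zeta|^2}{\dist(\zeta,\Omega)^3}.$$}

\emph{Proof.} Let $\mathbf e=(1,0,0)$, and consider the solid spheroid
$$K=\{X\in\mathbb R^3:|X|+|X-\mathbf e|\le\cosh\eta\}.$$
For $X\notin K$ put $U(X)=L(|X-p\mathbf e|+p)$ and $d(X)=\dist(X,K)$. By rotation about the first axis, (\ref{dist}) gives $|U(X)|\le2\varepsilon|X-\mathbf e|$. The Laplacian of $U$ is
$$V(X)=L\big(2/|X-p\mathbf e|\big),$$
which is harmonic outside $K$.

Let $\chi$ be a standard radial mollifier of radius $d(X)/2$. Near $X$ the mean value property gives $V=V*\chi=U*\nabla^2\chi$. We differentiate once more and use $d(X)\le|X-\mathbf e|$ to get
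\begin{equation}\label{grad}
|\nabla V(X)|\le C\varepsilon|X-\mathbf e|/d(X)^3 .
\end{equation}

Let $X_t=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,t)$. For real $p$ near $[0,1]$,
$$\int_{\mathbb R}\frac{-2(\bar\zeta-p)}{(|\zeta-p|^2+t^2)^{3/2}}\,dt=\frac{-4}{\zeta-p}.$$
The integrand is $\partial_1-i\partial_2$ applied to $2/|X-p\mathbf e|$ at $X_t$. Its derivatives in $p$ decay at least like $|t|^{-3}$, so we may apply $L$ under the integral:
\begin{equation}\label{line}
L\Big(\frac1{\zeta-p}\Big)=-\frac14\int_{\mathbb R}(\partial_1-i\partial_2)V(X_t)\,dt .
\end{equation}

Put $\rho=|1-\zeta|$ and $d_0=\dist(\zeta,\Omega)\le\rho$. The projection of $K$ onto the first two coordinates is $\overline\Omega$, so $d(X_t)\ge d_0$. By (\ref{grad}), the range $|t|\le6\rho$ contributes at most $C\varepsilon\rho^2/d_0^3$ to (\ref{line}).

Now let $|t|>6\rho$. The function $|X|+|X-\mathbf e|$ is $2$-Lipschitz and is at least $1-\rho+|t|$ at $X_t$. Also $\cosh\eta\le|\zeta|+\rho\le1+2\rho$. Thus $d(X_t)\ge(|t|-3\rho)/2\ge|t|/4$, while $|X_t-\mathbf e|\le2|t|$. This range contributes at most $C\varepsilon/\rho\le C\varepsilon\rho^2/d_0^3$. \hfill$\square$

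\emph{Proof of Theorem 1(ii).} Define a test function $f$ by
$$f(\psi(z))=z^{k+1}\Big(\frac{(z-\tau)\psi'(z)}{\psi(z)-1}\Big)^2v(z)^4,\qquad|z|<1/\tau .$$
Since $\psi$ is univalent and $\psi(\tau)=1$, the bracket is holomorphic and equals $1$ at $z=\tau$. The Taylor coefficients of $f$ at $0$ vanish up to order $k$, so
$$L(f)=f(1)=\tau^{k+1}.$$

Let $\Gamma$ be the image under $\psi$ of the circle $|z|=e^\delta$. It surrounds $\overline\Omega$, and Cauchy's formula gives
$$L(f)=\frac1{2\pi i}\oint_\Gamma f(\zeta)\,L\Big(\frac1{\zeta-p}\Big)d\zeta .$$
For $|z|=e^\delta$, the open disc of radius $e^\delta-1$ about $z$ misses the unit disc. It lies in the domain of univalence of $\psi$, because $2e^\delta-1\le e^{2\delta}\le1/\tau$. Its image therefore misses $\Omega$, and Koebe's quarter theorem gives
$$\dist(\psi(z),\Omega)\ge\delta|\psi'(z)|/4 .$$
We insert this in Lemma 5 and use $|d\zeta|=|\psi'(z)||dz|$. All factors involving $\psi$ cancel, and (\ref{comp}) yields
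\begin{align*}
\tau^{k+1}&\le\frac{C\varepsilon}{\delta^3}\oint_{|z|=e^\delta}|z|^{k+1}|z-\tau|^2|v(z)|^4\,|dz|\\
&\le\frac{C\varepsilon\lambda^4}{\delta^3}\int_{-\pi}^\pi\frac{d\vartheta}{(\lambda+|\vartheta|)^2}\le C\varepsilon\Big(\frac\lambda\delta\Big)^3 .
\end{align*}
Since $\lambda/\delta=2(1+k\lambda)$ and $\tau\ge1/C$, this proves (\ref{goal}). \hfill$\square$

Let $k^*(\kappa,\varepsilon)$ be the least $k$ such that, for every $m$, some fixed matrices $Z_S$ with $|S|\le k$ have relative error at most $\varepsilon$ on all $\kappa$-admissible networks of size $m$.

\stmt{Corollary 1}{Uniformly for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/16$,
$$k^*(\kappa,\varepsilon)=\frac{\log(1/\varepsilon)+O(\log\log(1/\varepsilon))}{\lambda}.$$
Moreover $1/\lambda\sim\frac18e^{\pi^2\sqrt\kappa/4}$ as $\kappa\to\infty$.}

\emph{Proof.} Put $u=k\lambda$. By Theorem 1, the condition $C(1+u)e^{-u}\le\varepsilon$ is sufficient and $(1+u)^{-3}e^{-u}\le C\varepsilon$ is necessary. Solving for $u$ gives the first claim, since rounding $k$ changes $u$ by at most $C$. As $\kappa\to\infty$, (\ref{tau}) gives $\lambda\sim8e^{-\pi^2/(2\eta)}$ and $1/\eta=\sqrt\kappa/2+O(\kappa^{-1/2})$. \hfill$\square$

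\subsection{Subnetworks with a Different Regularization}
In (\ref{tu}) and in Theorem 1 the subnetworks use the same $\alpha$ as the whole network. To measure the cost of this convention, we call
$$\widehat W=\sum_{|S|\le k}\Phi_S(M_{SS},B_S)$$
a \emph{local rule}. Here $B_S$ consists of the rows of $B$ in $S$, and the $\Phi_S$ are arbitrary functions with values in $\mathbb R^{m\times c}$. The lower bound below uses the classical worst case for conjugate gradients \cite{greenbaum}. Tridiagonal matrices play a similar role in the query lower bounds of Montanaro and Shao \cite{ms}.

\stmt{Theorem 2}{Let $\kappa>1$ and $m>k\ge1$. The least worst-case relative error of a local rule on $\kappa$-admissible networks is exactly $1/\cosh k\eta$. This value is approached by fixed scalar combinations of optimal output weights of subnetworks of size at most $k$, trained with finitely many fixed values of the regularization parameter.}

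\emph{Proof.} The weight $X_k(S)$ from Lemma 1 has degree at most $k$ in the indicator of $S$. M\"obius inversion therefore gives
$$q_k(M)B=\sum_{|S|\le k}(-1)^{k-|S|}\binom{m-|S|-1}{k-|S|}X_k(S).$$
This is a local rule, and by (\ref{cheberr}) its error is at most $1/\cosh k\eta$.

Training with parameter $\alpha'$ applies the function $(y-1+1/\alpha')^{-1}$ to $M_{SS}$. The closed span of these functions in $C[1,\kappa]$ contains their derivatives in $1/\alpha'$, and hence all negative powers of $y$. By the Stone--Weierstrass theorem it contains $q_k$. Approximating $q_k$ uniformly in each $X_k(S)$ proves the last assertion.

For the lower bound, let $y_0<\dots<y_k$ be the points of $[1,\kappa]$ at which $r_k(y_i)=(-1)^i/\cosh k\eta$. Their Lagrange polynomials $\ell_i$ have sign $(-1)^i$ at $0$. Since $r_k(0)=1$, the positive numbers $\pi_i=|\ell_i(0)|/\cosh k\eta$ sum to $1$. Every polynomial $r$ of degree at most $k$ with $r(0)=1$ satisfies
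$$1=\sum_i\ell_i(0)r(y_i)\le\cosh k\eta\,\Big(\sum_i\pi_ir(y_i)^2\Big)^{1/2}.$$
Take $M=\operatorname{diag}(y_i)$ and $B_i=\sqrt{\pi_iy_i}$. Then $\|W\|_M=1$, and every vector in the span of $B,\dots,M^{k-1}B$ has error at least $1/\cosh k\eta$. Pass to the basis obtained by orthonormalizing $B,\dots,M^kB$. Now $M$ is tridiagonal and $B$ is supported on coordinate $1$. Pad $M$ with a block $\kappa I$, and $B$ with zeros, to size $m$. Every vector whose coordinate $k+1$ vanishes has error at least $1/\cosh k\eta$.

Given a local rule, average $\Sigma\,\widehat W(\Sigma M\Sigma,\Sigma B)$ over all diagonal sign matrices $\Sigma$. Each $S$ with $|S|\le k$ omits some index $i\le k+1$. Reversing the signs $i,\dots,k+1$ leaves the arguments of $\Phi_S$ unchanged and reverses coordinate $k+1$ of its contribution. That coordinate of the average is therefore zero. By convexity the rule has error at least $1/\cosh k\eta$ for some $\Sigma$.

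Finally, a pair $(M,B)$ is sure to come from a network only when $M\succ I$. We therefore carry out the same construction on $[a,\kappa]$ with $a>1$, which replaces $\kappa$ by $\kappa/a$ in $\eta$, and let $a\to1$. \hfill$\square$

In particular, no local rule on proper subnetworks is exact, so the remainder in (\ref{main}) cannot be removed.

\section{Applications of the Main Theorem}
Theorem 1 gives versions of the two training strategies in \cite{tu} in which the combination step solves no linear system and reads no training data.

\subsection{Parallel Network Training Algorithm}
Partition the hidden layer into $q$ modules of arbitrary sizes, and keep each module with probability $p$. The matrix $D_S$ is linear in the indicators of the modules. Hence the proofs of Lemma 1 and Theorem 1(i) apply without change, with $q$ in place of $m$.

The algorithm trains every union of at most $k$ modules independently. For each $j\le k$ it forms the sum $A_j$ of the output weights of the unions of $j$ modules. It returns $\sum_j\omega_jA_j$, with $\omega_j$ from (\ref{coef}). One round of summation suffices, and the error obeys (\ref{upper}) for every $q$.

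\subsection{Incremental Network Training Algorithm}
Suppose that a module is added, $\alpha$ is unchanged, and the enlarged network is $\kappa$-admissible. All earlier subnetwork solutions remain valid. We train only the unions that contain the new module, add their output weights to the sums $A_j$, and evaluate (\ref{coef}) with $q+1$ in place of $q$. Only these $k$ sums need to be kept from earlier training. The result is that of the parallel algorithm on the enlarged network, so errors do not accumulate.

\section{Numerical Values of the Rates}
Table \ref{rates} is computed from (\ref{tau}); we report no experiments on data sets. The quantities $1/\lambda$ and $1/\eta$ are the asymptotic increases in subnetwork size needed to divide the error by $e$, in the settings of Theorems 1 and 2 respectively.

\begin{table}[h]
\centering\footnotesize
\caption{Optimal rates.}\label{rates}
\begin{tabular}{ccccc}\toprule
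$\kappa$&2&4&10&25\\\midrule
$\tau$&0.613&0.914&0.9957&0.99996\\
$1/\lambda$ (same $\alpha$)&2.04&11.2&234&$2.4\times10^4$\\
$1/\eta$ (any local rule)&0.57&0.91&1.53&2.47\\\bottomrule
\end{tabular}
\end{table}

Keeping the regularization of the whole network thus costs a size exponential in $\sqrt\kappa$, whereas $1/\eta\sim\sqrt\kappa/2$.

The conformal map is needed even for convergence. Plain inclusion--exclusion evaluates the Taylor polynomial of $F$ itself at $p=1$. Take $n=1$, $Y=1$ and all entries of $H$ equal to $\sqrt{s/m}$, where $s=\kappa-1$. Then $HF(p)\to sp/(1+sp)$ as $m\to\infty$, and the Taylor coefficients converge by Lemma 1 and Vitali's theorem. The relative error of inclusion--exclusion tends to $(\kappa-1)^k$, which grows with $k$ when $\kappa>2$.

\section{Conclusions}
We have shown that the optimal output weight of an ELM network is a fixed scalar combination of the optimal output weights of its subnetworks of size at most $k$, up to a geometrically small remainder. We have also found the best possible rate, uniformly in the network size. The results concern the size of the subnetworks and not the total running time: the algorithms train $\sum_{j\le k}\binom qj$ subnetworks, and their coefficients can be large. It remains open to find the exact power of $1+k\lambda$ in Theorem 1, and to bound $m_0$ explicitly.

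\end{document}
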